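\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cont}{\mathcal{C}}
\newcommand{\reach}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\interior}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{Viability Kernel Loss of Sampled-Data\\ Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampled-data control barrier function (CBF) conditions are usually compared for a fixed barrier. The best condition of Breeden, Garg, and Panagou then has a physical margin of order $T^2$ in the time-step $T$. This paper asks how much of the viability kernel such a condition can certify when the barrier may be chosen freely for each $T$, but the condition must be feasible on the whole safe set. We consider stabilizable linear systems whose state and input constraints are compact convex neighborhoods of the origin, and find the worst-case order of the loss in Hausdorff distance as $T\to0$. It is $\sqrt T$ for each of the four global margins in that work. The lower bound holds for a point mass in a three-dimensional box, where a zero-order-hold controller need lose only $O(T^2)$. For the local second-order margin, the order is $T\log(1/T)$, attained by a new CBF built from a self-concordant barrier of the input set. No other right-hand side in the CBF inequality can bring the worst-case loss below order $T$.
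\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{afety} filters based on control barrier functions (CBFs) keep the state in a safe set by imposing one affine inequality on the input of a quadratic program \cite{Ames}. Under a zero-order hold (ZOH) with time-step $T$, this inequality must be tightened to cover the motion between samples \cite{Cortez,Singletary}. Breeden, Garg, and Panagou \cite{BGP} compared seven such tightenings, four with global margins and three with local margins. They reduced the effective shrinkage of a given safe set from order $T$ to order $T^2$, and asked whether higher-order approximations can do better. That comparison fixes the barrier and does not require the tightened inequality to have an admissible solution. A designer, however, chooses the barrier, and has a guarantee only if the inequality stays feasible. The quantity that then matters is the size of the largest safe set that can be implemented.

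Later studies obtain margins from interval analysis \cite{Zhang} or from two-sided Taylor bounds \cite{Liu}, impose conditions on the predicted next state \cite{Taylor,Tan}, or enlarge the input until a given set becomes invariant \cite{Bahati}. Recently, \cite{Chaubey} combined barrier synthesis under input constraints with the local second-order margin of \cite{BGP}. Converse theorems for CBFs are available in continuous time \cite{Mestres}, and sampled-data viability kernels can be approximated without CBFs \cite{Mitchell,Kaynama}. We know of no earlier rate at which feasible conditions of the form in \cite{BGP} approach the viability kernel, and of no lower bound that holds for every barrier.

This paper provides both. We first define the \textit{kernel margin}, the distance from the viability kernel to the best implementable safe set. We then construct two barriers around convex, strictly invariant sets of control-affine systems. For stabilizable linear systems whose constraints are compact convex neighborhoods of the origin, they give the upper bounds in Table~\ref{tab:rates}. Finally, we prove the lower bounds in the table on two such systems. In this metric, the four global margins all have the same worst-case order $\sqrt T$. The local second-order margin has worst-case order $T\log(1/T)$, and no higher-order formula for the right-hand side can improve this by more than the logarithm.

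\begin{table}[t]
\centering
\caption{Kernel margins of constrained linear systems as $T\to0$}
\label{tab:rates}
\begin{tabular}{l|c|c}
Condition & Every system & Some system\\ \hline
$\phi_0^g,\phi_1^g,\phi_2^g,\phi_3^g$ & $O(\sqrt T)$ & $\Omega(\sqrt T)$\\
$\phi_1^l$, with $h\in\cont^2$ & $O(\sqrt T)$ & $\Omega(\sqrt T)$\\
$\phi_3^l$ & $O(T\log\frac1T)$ & $\Omega(T\log\frac1T)$\\ \hline
$\phi_2^l$ & $O(\sqrt T)$ & $\Omega(T)$\\
Best valid $\phi$ & $O(T\log\frac1T)$ & $\Omega(T)$
\end{tabular}
\end{table}

\section{Preliminaries and Problem Formulation}

\textbf{Notations:} We write $\|\cdot\|$ for the 2-norm, $B_r$ for the closed ball of radius $r$ about the origin, and $\one$ for a vector of ones. The class $\mathcal K$ consists of the continuous, strictly increasing $\alpha:\reals\to\reals$ with $\alpha(0)=0$. A \textit{held arc} is a trajectory under a constant input $u$. For a function $F$ of the state, $\dot F(x,u)$ and $\ddot F(x,u)$ are its time derivatives at $x$ along that arc. The set $\reach(x,T)$ contains the states that can be reached from $x$ in time less than $T$.

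\vspace{2pt}
\noindent\textbf{Problem formulation:} Throughout, the dynamics are
\begin{equation}
\dot x=f_u(x)\triangleq f(x)+g(x)u,\quad u\in U, \label{eq:model}
\end{equation}
where $f,g\in\cont^2$ and $U\subset\reals^m$ is compact and convex with nonempty interior. The state must remain in a compact set $X\subset\reals^n$. The \textit{viability kernel} $V$ is the set of initial states from which some measurable input achieves this. It is compact and controlled invariant \cite{Aubin}. We call \eqref{eq:model} a \textit{constrained linear system} if $f_u(x)=Ax+Bu$ with $(A,B)$ stabilizable, and $X,U$ are convex with the origin in their interiors.

A \textit{barrier} is a function $h:\reals^n\to\reals$ with locally Lipschitz gradient and nonempty safe set $S=\{x\mid h(x)\le0\}$. At each sample $x_k=x(kT)$, the ZOH-CBF condition of \cite{BGP} admits the inputs satisfying
\begin{equation}
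\dot h(x_k,u_k)=L_fh(x_k)+L_gh(x_k)u_k\le\phi(T,x_k). \label{eq:zoh}
\end{equation}

\begin{definition}
The function $\phi$ is \textnormal{valid} if every input admitted at a state in $S$ keeps the state in $S$ when held for time $T$. The pair $(h,\phi)$ is \textnormal{implementable} if $\phi$ is valid, $S\subseteq X$, and some $u\in U$ is admitted at every $x\in S$.
\end{definition}

Finding valid functions is Problem 1 of \cite{BGP}. Its seven solutions have the form $\phi=\alpha(-h)-\nu$, where $\alpha\in\mathcal K$ and $\nu\ge0$ is called the controller margin. The local margins are
\begin{align*}
\nu_1^l(T,x)&=l_1(x)T\Delta(x),\\
\nu_2^l(T,x)&=\sup\big[\dot h(z,u)-\dot h(x,u)\\
&\qquad\quad-\alpha(-h(z))+\alpha(-h(x))\big],\\
\nu_3^l(T,x)&=\tfrac T2\eta(T,x),\quad \eta(T,x)=\max\{\sup\ddot h(z,u),0\}.
\end{align*}
Here $\Delta(x)=\sup\|f_u(z)\|$, and all suprema are over $z\in\reach(x,T)$ and $u\in U$. The last one includes every point where $\ddot h$ exists, so that $\eta$ bounds $\ddot h$ along held arcs, as the proof in \cite{BGP} requires. Also, $l_2=l_{L_fh}+l_{L_gh}\max_U\|u\|$ and $l_1=l_2+l_{\alpha(h)}$, in terms of the Lipschitz constants of $L_fh$, $L_gh$, and $\alpha(-h)$ on $\reach(x,T)$.

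The global margins are $\nu_j^g=\sup_{x\in S}\nu_j^l$ for $j=2,3$, and
\begin{equation*}
\nu_1^g=l_1T\Delta\ \le\ \nu_0^g=l_1\Delta(e^{l_2T}-1)/l_2,
\end{equation*}
with constants taken over $\bigcup_{x\in S}\reach(x,T)$. Each $\phi$ carries the indices of its margin.

\begin{lemma}[{\cite[Thm.~2]{Cortez}, \cite[Thms.~1--3, Cors.~1--3]{BGP}}]\label{lem:valid}
These seven functions are valid for compact $S$, provided that $\alpha$ is locally Lipschitz for $j=0,1$, and $\alpha(\lambda)=\gamma\lambda/T$ with $\gamma\in(0,1]$ for $j=3$.
\end{lemma}

\noindent\textbf{Comparison metric:} The physical margin of \cite{BGP} is the largest value of $-h$ on $S$ at which $\phi$ vanishes. It changes when $h$ is rescaled, so it cannot be used to compare barriers. Since every implementable pair has $S\subseteq V$, we use the following metric instead.

\begin{definition}[\textbf{Kernel margin}]
Let $e(S)=\max_{x\in V}\dist(x,S)$. The \textnormal{kernel margin} $E_\phi(T)$ of a formula $\phi$ is the infimum of $e(S)$ over all barriers $h$, and all choices of $\alpha$ or $\gamma$, for which $(h,\phi)$ is implementable at time-step $T$.
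\end{definition}

\begin{problem}\label{prob}
Determine the order of $E_\phi(T)$ as $T\to0$, in the worst case over constrained linear systems.
\end{problem}

The barrier may depend on $T$, and its derivatives are not required to stay bounded as $T\to0$.

\section{New Barrier Functions}\label{sec:upper}

This section builds implementable barriers around a nonempty compact convex set $C$, which may have corners. We say that $C$ has \textit{slack} $\eps\in(0,\frac12]$ if $C+B_\eps\subseteq X$ and, for every $x\in\partial C$ and every outward unit normal $p$ at $x$, some $u\in U$ satisfies $p\cdot f_u(x)\le-\eps$.

Fix $\gamma\in(0,1]$. Multiply $f$ and $g$ by a smooth compactly supported cutoff equal to one on $X+B_1$, and let $L\ge1$ bound $\|f_u\|$, $\|Df_u\|$, and $\|D^2f_u\|$ on $\reals^n$ for all $u\in U$. We take $T\le1/L$, so the cutoff does not affect $\reach(x,T)$ for $x\in X$.

\subsubsection{A Barrier Based on Distance}

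Let $\pi(z)$ be the point of $C$ nearest to $z$, and let $d(z)=\|z-\pi(z)\|$.

\begin{lemma}\label{lem:P}
Let $C$ have slack $\eps$ and let $s>0$. There is a smooth convex function $P$ with $\nabla^2P\preceq I$, $\|\nabla P\|\le d+s$, and $d^2\le2P\le d^2+s^2$, such that whenever $\|x-\pi(z)\|\le\eps/(2L)$, some $\bar u\in U$ satisfies
\begin{equation}
\nabla P(z)\cdot f_{\bar u}(x)\le-\tfrac12\eps d(z)+Ls. \label{eq:aim}
\end{equation}
\end{lemma}
\begin{proof}
The function $d^2/2$ is convex, with 1-Lipschitz gradient $z-\pi(z)$. Let $P$ be its convolution with a smooth even probability density supported in $B_s$. This gives the three bounds, and $\|\nabla P(z)-(z-\pi(z))\|\le s$. If $d(z)=0$, any input satisfies \eqref{eq:aim}. Otherwise, $p=(z-\pi(z))/d(z)$ is a normal at $\pi(z)$. The corresponding input has $p\cdot f_{\bar u}(x)\le-\eps/2$, and \eqref{eq:aim} follows.
\end{proof}

The first result is a CBF version of the extremal aiming argument of Krasovskii and Subbotin \cite{KS}.

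\begin{theorem}\label{thm:dist}
There is $c>0$, depending only on $f,g,U,X,\gamma$, with the following property. If $C$ has slack $\eps$ and $T\le c\eps^2$, then some smooth barrier with $C\subseteq S\subseteq C+B_\eps$ is implementable with each of the seven functions $\phi$.
\end{theorem}
\begin{proof}
Let $\rho=\eps/(2L)$, $s=\rho^2/(8L)$, and $h=P-\rho^2/2$. Then $C\subseteq S\subseteq C+B_\rho$. For $x\in S$, \eqref{eq:aim} with $z=x$ and $d\le\eps$ gives
\begin{equation*}
\dot h(x,\bar u)+h(x)\le-\tfrac{\eps d}2+Ls+\tfrac{d^2+s^2-\rho^2}2\le-\tfrac{\rho^2}4.
\end{equation*}
Take $\alpha(\lambda)=\lambda$ for $j=0,1,2$. For $j=3$, note that $-h\le-\gamma h/T$ on $S$ if $T\le\gamma$. On $X+B_1$, both $\nabla h$ and $\nabla^2h$ are bounded independently of $C$ and $\eps$. All seven controller margins are therefore at most a constant times $T$, and so at most $\rho^2/4$ if $c$ is small. Hence $\bar u$ is admitted, and Lemma~\ref{lem:valid} gives validity.
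\end{proof}

\subsubsection{A Barrier Based on Time to Reach}

The square in Theorem~\ref{thm:dist} arises because rounding a corner at scale $\eps$ creates curvature of order $1/\eps$, which costs a slack of order $T/\eps$. To avoid this cost, we replace the distance to $C$ by a regularized time $F$ needed to reach $C$. We will show that $\ddot F$ can be very large only where $\dot F^2$ is too. A concave function of $F$ then has small $\eta$.

Let $\Gamma=\{(t,tu)\mid t\ge0,\ u\in U\}$. This is a closed, pointed convex cone with nonempty interior. By \cite[Secs.~2.3, 2.5]{NN}, every such cone has a logarithmically homogeneous self-concordant barrier. This is a $\cont^3$ function $b$ on $\interior\Gamma$, with positive definite Hessian, that tends to infinity at $\partial\Gamma$ and satisfies, for some $\vartheta\ge1$ and all $\lambda>0$ and $\zeta$,
\begin{gather*}
b(\lambda y)=b(y)-\vartheta\log\lambda,\\
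|D^3b(y)[\zeta,\zeta,\zeta]|\le2\big(D^2b(y)[\zeta,\zeta]\big)^{3/2}.
\end{gather*}
For polytopic $U$, the usual logarithmic barrier will do. We use the standard consequences
\begin{equation}
\nabla b(y)\cdot y=-\vartheta,\quad \sqrt{D^2b(y)[\zeta,\zeta]}\le-\nabla b(y)\cdot\zeta, \label{eq:sc}
\end{equation}
for $\zeta\in\Gamma$. The first follows from homogeneity. For the second, let $\zeta\in\interior\Gamma$ and $k(\tau)=b(y+\tau\zeta)$. Self-concordance gives $k''(\tau)\ge(k''(0)^{-1/2}+\tau)^{-2}$, and homogeneity gives $k'(\tau)\to0$ as $\tau\to\infty$. Integrate over $[0,\infty)$, and extend to $\zeta\in\Gamma$ by continuity.

\begin{theorem}\label{thm:time}
There is $c>0$, depending only on $f,g,U,X,\gamma$, with the following property. If $C$ has slack $\eps$ and $T\le c\eps/\log(1/\eps)$, then some barrier $h\in\cont^2$ with $C\subseteq S\subseteq C+B_\eps$ is implementable with $\phi_3^l$.
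\end{theorem}
\begin{proof}
\textit{Step 1: Construction.} Write $y=(t,tu)$. Since $b(y)=b(1,u)-\vartheta\log t$ and $b(1,\cdot)$ is bounded below, we may add a constant to $b$ so that $t+b(y)\ge t/2$. Fix $y_0=(1,u_0)$ with $u_0\in\interior U$, and set
\begin{gather*}
N=20L/\gamma,\quad \sigma=NT,\quad r=\eps\sigma,\quad s=\eps r,\\
\Lambda=b(\eps y_0)+15L^2+2\vartheta+1\ge1.
\end{gather*}
Since $b(\eps y_0)=b(y_0)+\vartheta\log(1/\eps)$, a small $c$ ensures that
\begin{equation}
\mu\triangleq\sigma\Lambda/\eps\le1/(80L^3). \label{eq:mu}
\end{equation}
With $P$ from Lemma~\ref{lem:P}, define
\begin{equation}
\begin{gathered}
\Psi(x,y)=t+b(y)+r^{-2}P\big(x+\sigma tf_u(x)\big),\\
F(x)=\min_{y\in\interior\Gamma}\Psi(x,y).
\end{gathered}\label{eq:F}
\end{equation}
The vector $tf_u(x)$ is linear in $y$. Thus $\Psi(x,\cdot)$ has positive definite Hessian and compact sublevel sets, and so has a unique minimizer $y(x)$. By the implicit function theorem, $y(\cdot)\in\cont^1$. Since $\nabla F(x)=\nabla_x\Psi(x,y(x))$, we have $F\in\cont^2$.

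Let $\chi$ be smooth and nonincreasing, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. The barrier is
\begin{equation}
h=\Phi(F-\Lambda),\quad \Phi(\xi)=\int_0^\xi e^{-2\lambda}\chi(\lambda)\,d\lambda, \label{eq:h}
\end{equation}
so $S=\{F\le\Lambda\}$. If $x\in C$ and $y=\eps y_0$, the argument of $P$ in \eqref{eq:F} is within $Lr$ of $C$. Hence $F(x)\le\eps+b(\eps y_0)+L^2\le\Lambda$, and $C\subseteq S$.

\textit{Step 2: The minimizer.} In this step and the next, fix $x$ with $F(x)\le\Lambda+1$. Let $y=(t,tu)$ be its minimizer, $z=x+\sigma tf_u(x)$, and $q=r^{-2}\nabla P(z)$. From $F(x)\le2\Lambda$, we get $t\le4\Lambda$ and $d(z)\le2r\sqrt\Lambda\le2\sigma\Lambda$. Therefore
\begin{equation*}
\|x-\pi(z)\|\le6L\sigma\Lambda\overset{\eqref{eq:mu}}{\le}\eps/(2L).
\end{equation*}
In particular, $S\subseteq C+B_\eps$. For $w\in U$, stationarity of $\Psi(x,\cdot)$ in the direction $(1,w)$ and \eqref{eq:sc} give
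\begin{equation}
\beta_w\triangleq-\nabla b(y)\cdot(1,w)=1+\sigma q\cdot f_w(x)\ge0. \label{eq:beta}
\end{equation}
For the input $\bar u$ of Lemma~\ref{lem:P}, and for $u$ itself, we obtain
\begin{equation}
0\le\beta_{\bar u}\le1+L-\frac{d(z)}{2r},\qquad \beta_u=\frac\vartheta t. \label{eq:two}
\end{equation}
Thus $d(z)\le4Lr$. It follows that $\|q\|\le5L/r$, $P(z)\le9L^2r^2$, and $\beta_w\le6L^2/\eps$ for every $w$. By convexity,
\begin{equation*}
b(\eps y_0)\ge b(y)+\nabla b(y)\cdot(\eps y_0-y)\ge b(y)-6L^2.
\end{equation*}
Hence $F(x)\le t+b(\eps y_0)+15L^2$, that is,
\begin{equation}
t\ge2\vartheta+F(x)-(\Lambda-1). \label{eq:t}
\end{equation}

\textit{Step 3: Derivatives along held arcs.} Let $x(\tau)$ be the held arc through $x$ with input $w$. For small $|\tau|$, put
\begin{equation*}
\omega(\tau)=\Psi\big(x(\tau),\,y-\tfrac\tau\sigma(1,w)\big).
\end{equation*}
Then $F(x(\tau))\le\omega(\tau)$, with equality at $\tau=0$. So $\dot F(x,w)=\omega'(0)$ and $\ddot F(x,w)\le\omega''(0)$. The argument of $P$ in $\omega$ is
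\begin{equation*}
z(\tau)=x(\tau)-\tau\dot x(\tau)+\sigma tf_u(x(\tau)).
\end{equation*}
The derivatives of the first two terms cancel at $\tau=0$, which gives
\begin{align*}
\|z'(0)\|&\le\sigma tL^2\le4L^2\mu\eps,\\
\|z''(0)\|&\le L^2+2\sigma tL^3\le2L^2.
\end{align*}
Using \eqref{eq:sc}, \eqref{eq:beta}, and $\nabla^2P\preceq I$, we find
\begin{align*}
\sigma\omega'(0)&=-1+\beta_w+\sigma q\cdot z'(0),\\
\sigma^2\omega''(0)&\le\beta_w^2+\eps^{-2}\|z'(0)\|^2+\sigma^2\|q\|\|z''(0)\|\\
&\le\beta_w^2+16L^4\mu^2+10L^3\mu\le\beta_w^2+1.
\end{align*}
Also, $|\sigma q\cdot z'(0)|\le20L^3\mu\le\frac14$, so
\begin{equation}
|\sigma\dot F(x,w)+1-\beta_w|\le\tfrac14. \label{eq:first}
\end{equation}
In particular, $0\le\beta_w\le\sigma\dot F+\frac54$. Thus, on $\{F\le\Lambda+1\}$ and for every input,
\begin{equation}
\dot F\ge-\frac5{4\sigma},\qquad \ddot F\le2\dot F^2+\frac5{\sigma^2}. \label{eq:key}
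\end{equation}

\textit{Step 4: Feasibility.} We have $\Phi'\ge0$ and $\Phi''\le-2\Phi'$, and $h$ is constant on $\{F\ge\Lambda+1\}$. So, at every state and input,
\begin{equation*}
\ddot h=\Phi'\ddot F+\Phi''\dot F^2\overset{\eqref{eq:key}}{\le}5\sigma^{-2}e^{-2(F-\Lambda)}.
\end{equation*}
Let $x\in S$ and $G=e^{-2(F(x)-\Lambda)}\ge1$. By \eqref{eq:key}, $F\ge F(x)-5/(4N)$ on $\reach(x,T)$. Since $N\ge20$, this yields $\eta(T,x)\le6G/\sigma^2$. At $x$ we have $h=(1-G)/2$ and $\dot h=G\dot F$. Therefore $\phi_3^l$ admits $w$ whenever
\begin{equation}
\sigma\dot F(x,w)\le10L(1-1/G)-3/N. \label{eq:goal}
\end{equation}
If $F(x)\ge\Lambda-1$, then \eqref{eq:two}, \eqref{eq:t}, and \eqref{eq:first} give $\sigma\dot F(x,u)\le-\frac14$, so $w=u$ satisfies \eqref{eq:goal}. Otherwise $G>2$, while \eqref{eq:two} and \eqref{eq:first} give $\sigma\dot F(x,\bar u)\le L+\frac14$, so $w=\bar u$ satisfies \eqref{eq:goal}. Lemma~\ref{lem:valid} gives validity.
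\end{proof}

\begin{remark}
Given $P$, evaluating \eqref{eq:h} takes one convex program in $m+1$ variables. Smoothing an optimal control problem with interior-point barriers is familiar from predictive control \cite{Wills}. Its purpose here is to produce the second inequality in \eqref{eq:key}.
\end{remark}

The two theorems give all of the upper bounds in Table~\ref{tab:rates}.

\begin{corollary}\label{cor:linear}
For every constrained linear system, $E_\phi(T)=O(\sqrt T)$ for each of the seven functions $\phi$, and $E_{\phi_3^l}(T)=O(T\log(1/T))$.
\end{corollary}
\begin{proof}
The kernel $V$ is convex by linearity. Choose a stabilizing linear feedback. A small sublevel set $Q$ of a quadratic Lyapunov function for it has some slack $\kappa>0$. For $\theta\in(0,1)$, let $C=(1-\theta)V+\theta Q$. Then $C+B_{\theta\kappa}\subseteq X$.

Let $p$ be an outward unit normal of $C$ at $(1-\theta)x'+\theta x''$, where $x'\in V$ and $x''\in Q$. Then $p$ is also a normal of $V$ at $x'$ and of $Q$ at $x''$. Controlled invariance gives $u'$ with $p\cdot f_{u'}(x')\le0$, and the slack of $Q$ gives $u''$ with $p\cdot f_{u''}(x'')\le-\kappa$. The input $(1-\theta)u'+\theta u''$ shows that $C$ has slack $\theta\kappa$.

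Any $S\supseteq C$ has $e(S)\le\theta\max_V\|x\|$. For small $T$, apply Theorem~\ref{thm:dist} with $\theta\kappa=\sqrt{T/c}$, and Theorem~\ref{thm:time} with $\theta\kappa=T\log(1/T)/c$.
\end{proof}

\section{Lower Bound Results}\label{sec:lower}

We now prove the lower bounds on two constrained linear systems. In both, we locate a critical state by touching $S$ with a test function, as in the theory of viscosity solutions \cite{CL}.

\begin{lemma}\label{lem:contact}
Let $(h,\phi)$ be implementable. Let $\ell$ be $\cont^2$ near $x^*\in S$ and have a local minimum on $S$ at $x^*$. Suppose that $\dot\ell(x^*,u)<0$ for some $u\in U$. Then $h(x^*)=0$ and $\nabla h(x^*)=-\lambda\nabla\ell(x^*)$ with $\lambda>0$. Moreover, every $\cont^2$ curve with $x(0)=x^*$ and $(\ell\circ x)'(0)=0$ satisfies
\begin{equation}
h(x(\tau))\ge-\tfrac12\lambda(\ell\circ x)''(0)\,\tau^2+o(\tau^2). \label{eq:contact}
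\end{equation}
\end{lemma}
\begin{proof}
Near $x^*$, we have $h>0$ where $\ell<\ell(x^*)$. Since $\nabla\ell(x^*)\ne0$, also $h\ge0$ where $\ell\le\ell(x^*)$. So $h(x^*)=0$, and the multiplier rule gives $\lambda\ge0$. If $\lambda=0$, then $\dot h(x^*,\cdot)\equiv0$, so every input is admitted. An input that decreases $\ell$ leaves $S$ at once, which contradicts validity.

Choose a vector $\zeta$ with $\nabla\ell(x^*)\cdot\zeta=1$. By the implicit function theorem, $\ell(x(\tau)+k(\tau)\zeta)=\ell(x^*)$ for some $k(\tau)=-\frac12(\ell\circ x)''(0)\tau^2+o(\tau^2)$. We have $h\ge0$ at this shifted point, so the mean value theorem gives $h(x(\tau))\ge(\lambda+o(1))k(\tau)$.
\end{proof}

\subsubsection{A Point Mass in a Box}

The first system has position $p\in\reals^3$ and velocity $v\in\reals^3$, with
\begin{equation}
\begin{gathered}
\dot p=v,\quad\dot v=u,\quad U=[-1,1]^3,\\
X=[-1,1]^3\times[-2,2]^3.
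\end{gathered}\label{eq:mass}
\end{equation}
Let $a_i=1-p_i-v_i^2/2$, the clearance left after full braking. If $v_i\ge0$, membership in $V$ requires $a_i\ge0$. Also,
\begin{equation}
\dot a_i=-v_i(1+u_i). \label{eq:adot}
\end{equation}
The state $x^\circ=(\frac12\one,\one)$ lies in $V$ and has $a_1=a_2=a_3=0$.

Sampling itself costs little here. Consider the ZOH law that clips $-v_i/T$ to $[-1,1]$. It brings each axis monotonically to rest. If its last step starts at speed $\bar v\le T$, it exceeds the ideal braking distance by $\bar v(T-\bar v)/2\le T^2/8$. Thus every trajectory starting in $(1-T^2/8)V$ stays in $X$.

\begin{theorem}\label{thm:mass}
There are absolute constants $c,T_0>0$ with the following property. Let $T\le T_0$, let $(h,\phi)$ be implementable for \eqref{eq:mass}, and suppose that either
\begin{enumerate}
\item[(a)] $\phi$ is one of $\phi_0^g,\phi_1^g,\phi_2^g,\phi_3^g$, with any $\alpha$ or $\gamma$; or
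\item[(b)] $h\in\cont^2$, and $\phi(T,x)\le-\frac T2\max_{u\in U}|\ddot h(x,u)|$ wherever $h(x)=0$.
\end{enumerate}
Then $e(S)\ge\dist(x^\circ,S)\ge c\sqrt T$.
\end{theorem}

Case (b) includes $\phi_1^l$ with $h\in\cont^2$, because $|\ddot h(x,u)|\le l_2(x)\Delta(x)$. For case (a), we first show that a global margin forces $h$ to be shallow near the corner.

\begin{lemma}\label{lem:depth}
In case (a), let $T\le1$, let $\nu$ be the controller margin, and let $M=2\nu/T$.
\begin{enumerate}
\item[(i)] Suppose that $x\in S$, $\tau\ge T$, and $D\triangleq\dot h(x,u)>4M\tau$. Then the held arc through $x$ lies in $S$ on $[-\tau,0]$, and $-h(x(-\tau))\ge D\tau/2$.
\item[(ii)] Suppose that $x\in S$, $\|v-\one\|_\infty\le\frac14$, $\max_ia_i\le r$, and $T\le r\le\frac18$. Then $-h(x)\le c_1Mr^2$, where $c_1=80\cdot4096^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a held arc in $S$, of duration less than $T$, on which $h$ is nondecreasing. The increase of $\dot h$ along it is at most $2\nu$. Indeed, it is at most $l_2\Delta T\le\nu_1^g\le\nu_0^g$, and at most $T\sup_S\eta=2\nu_3^g$. It is also at most $\nu_2^g$, since the two $\alpha$ terms in that margin have a nonnegative sum. By subdivision, the increase on such an arc of duration at most $\tau$ is at most $M(\tau+T)$.

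For (i), let $\tau'\le\tau$ be maximal such that $\dot h>0$ on $(-\tau',0]$. On $[-\tau',0]$, $h$ increases to $h(x)\le0$, so the arc lies in $S$. Hence $\dot h\ge D-2M\tau>D/2$ there. This forces $\tau'=\tau$, and integration gives (i).

Under the input $\one$, no arc stays in $X$ for longer than 4 time units. So (i) with $\tau=5$ shows that $\dot h(\cdot,\one)\le20M$ on $S$. Following this input until $h=0$ gives
\begin{equation}
-h\le80M\quad\text{on }S. \label{eq:global}
\end{equation}

For (ii), let $H=-h(x)$, and assume $H>2048Mr^2$, as otherwise there is nothing to prove. Define the following \textit{move} along axis $i$, from a state with $a_i\le r$, $v_i\in[\frac12,\frac32]$, and depth $-h=H'\ge H$. Hold $u_i=0$ and $u_j=-1$ for $j\ne i$. By \eqref{eq:adot}, the other two clearances stay fixed, while $a_i$ falls at the constant rate $v_i$. So the arc first reaches $h=0$ within time $2r$, and on the way it passes a point of $S$ where $\dot h\ge H'/(2r)$. Apply (i) at that point with $\tau=256r$. This gives a state in $S$ with depth at least $64H'$ and with $a_i\le512r$. The velocity $v_i$ is unchanged, and the other velocities change by at most $256r$.

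One move along each axis replaces $r$ by $512r$, multiplies the depth by at least $64^3=512^2$, and changes each velocity by at most $512r$. The ratio of the depth to $r^2$ thus does not decrease, and the round can be repeated. Repeat it for as long as the new value of $r$ is at most $\frac18$. The total change in each velocity is at most $\frac14$, so every move is permitted. The final value of $r$ exceeds $1/4096$, and \eqref{eq:global} gives $H/r^2\le80\cdot4096^2M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mass}]
Let $\rho=\max\{T,\dist(x^\circ,S)\}$. It suffices to prove $\rho\ge c\sqrt T$, since this excludes $\rho=T$ for small $T$. We may assume $\rho\le10^{-4}$. Minimize
\begin{equation*}
\ell=\sum_{i=1}^3\log(1+a_i/\rho)+400\|v-\one\|^2
\end{equation*}
over $S\cap\{\|v-\one\|_\infty\le\frac18\}$. The point of $S$ nearest to $x^\circ$ has $a_i\le3\rho$, and so $\ell<5$. Where $\|v-\one\|_\infty=\frac18$, we have $\ell>6$. Thus a minimizer $x^*$ is a local minimizer on $S$, and satisfies $\rho+a_i\le e^5\rho\le150\rho$. At $x^*$,
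\begin{equation*}
\dot\ell(x^*,u)=-\sum_{i=1}^3\frac{v_i(1+u_i)}{\rho+a_i}+800(v-\one)\cdot u.
\end{equation*}
This is at most $300$ for all $u\in U$, and at most $-1/(60\rho)$ for $u=0$. Lemma~\ref{lem:contact} applies, and since some input is admitted,
\begin{equation}
-\phi(T,x^*)\le300\lambda,\qquad \dot h(x^*,0)\ge\lambda/(60\rho). \label{eq:star}
\end{equation}
Below, $c_2$ and $c_3$ are positive absolute constants.

In case (a), let $D=\dot h(x^*,0)$. If $D>4M\rho$, Lemma~\ref{lem:depth}(i) with $\tau=\rho$ gives a state in $S$ with the same velocity, with $a_i\le152\rho$, and with depth at least $D\rho/2$. Lemma~\ref{lem:depth}(ii) bounds this depth by $c_1M(152\rho)^2$. So $D\le c_2M\rho$ in every case. Since $M=-2\phi(T,x^*)/T$, \eqref{eq:star} yields
\begin{equation*}
\lambda/(60\rho)\le600c_2\lambda\rho/T.
\end{equation*}
As $\lambda>0$, this is the required bound.

In case (b), the Hessian of $\ell$ in $v$ is diagonal, with entries
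\begin{equation*}
800-\frac1{\rho+a_i}-\frac{v_i^2}{(\rho+a_i)^2}\le-\frac{c_3}{\rho^2}
\end{equation*}
at $x^*$. Take a unit vector $\xi\in\reals^3$ orthogonal to $\nabla_v\ell(x^*)$. Then \eqref{eq:contact}, applied to $x^*+\tau(0,\xi)$, gives $\xi\cdot\nabla_v^2h(x^*)\xi\ge c_3\lambda/\rho^2$. The dynamics \eqref{eq:mass} give
\begin{equation*}
\ddot h(x^*,\xi)+\ddot h(x^*,-\xi)-2\ddot h(x^*,0)=2\xi\cdot\nabla_v^2h(x^*)\xi.
\end{equation*}
Hence $\max_U|\ddot h(x^*,u)|\ge c_3\lambda/(2\rho^2)$. By \eqref{eq:star}, $c_3T/(4\rho^2)\le300$, which completes the proof.
\end{proof}

\begin{remark}
Case (b) also covers the two-sided Taylor margin of \cite{Liu} for time-invariant barriers of relative degree one. On the same system, $\phi_3^l$ loses only $O(T\log(1/T))$ by Corollary~\ref{cor:linear}. Its advantage therefore needs both of its features: making the bound on $\ddot h$ global, or replacing $\ddot h$ by $|\ddot h|$ for $h\in\cont^2$, raises the loss to order $\sqrt T$. The constant $c$ that our proof gives is very small, so Theorem~\ref{thm:mass} is informative only as a rate.
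\end{remark}

\subsubsection{A Planar System}

The second system is
\begin{equation}
\begin{gathered}
\dot x_1=x_1+u_1,\quad\dot x_2=u_2,\quad U=[-1,1]^2,\\
X=\{x\mid|x_1|+|x_2|\le1\}.
\end{gathered}\label{eq:planar}
\end{equation}
The constant input $(-x_1,0)$ holds any state of $X$ at rest. So $V=X$, and a ZOH controller need lose nothing at any time-step.

\begin{theorem}\label{thm:planar}
Let $0<T<1$ and let $(h,\phi)$ be implementable for \eqref{eq:planar}. Then $e(S)\ge Te^{-T}$, whatever the valid function $\phi$. If $\phi=\phi_3^l$, with any $\gamma$, then
\begin{equation}
e(S)\ge\frac T8\log\frac1T-\frac T4. \label{eq:log}
\end{equation}
\end{theorem}
\begin{proof}
Let $a=1-x_1$. Then $|x_2|\le a$ on $X$, and $\dot a=a-(1+u_1)$. Let $\rho=\min_Sa$. Since $(1,0)\in V$, we have $e(S)\ge\rho$, and we may assume $\rho\le1$.

Apply Lemma~\ref{lem:contact} with $\ell=a$. At a minimizer, $\dot h=\lambda(x_1+u_1)$. Both inputs $(-1,\pm1)$ minimize this expression, so both are admitted. After time $T$, both give $a=\rho e^T$, and one of them gives $|x_2|\ge T$. Validity therefore implies $\rho e^T\ge T$.

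Now let $\phi=\phi_3^l$ and $R=\frac T8\log\frac1T$, and note that $R\le\sqrt T$. Suppose that $\rho<R-T/4$. Define
\begin{equation*}
Y(x_2)=\tfrac14T^{3/2}\cosh(4x_2/T),\qquad \ell=a-Y(x_2).
\end{equation*}
For $|x_2|\le R$, we have $Y\le T/4$, $|Y'|\le4Y/T\le1$, and
\begin{equation}
\tfrac T2Y''=8Y/T\ge|Y'|+\sqrt T. \label{eq:Y}
\end{equation}
Minimize $\ell$ over $S\cap\{|x_2|\le R\}$. A point of $S$ with $a=\rho$ lies in this set and has $\ell<\rho$. Where $|x_2|=R$, we have $\ell\ge R-T/4>\rho$. So a minimizer $x^*$ is a local minimizer on $S$, and there $a<\rho+T/4<\sqrt T$.

We have $\dot\ell=a-(1+u_1)-Y'u_2$. At $x^*$, this is negative for $u=(1,0)$, and its maximum over $U$ is $a+|Y'|$. Lemma~\ref{lem:contact} and feasibility give
\begin{equation}
\tfrac T2\eta(T,x^*)\le\lambda(a+|Y'|). \label{eq:feas}
\end{equation}
Choose $u_2=\pm1$ with $-Y'u_2=|Y'|$, and $1+u_1=a+|Y'|\in[0,2]$. This input lies in $U$, and at $x^*$ it gives $\dot\ell=0$ and $\ddot\ell=-|Y'|-Y''$. Along its held arc, $h$ and $\dot h$ start at zero, so $h(x(\tau))\le\eta(T,x^*)\tau^2/2$ for $0\le\tau<T$. Comparing with \eqref{eq:contact} yields $\eta(T,x^*)\ge\lambda Y''$. Now \eqref{eq:Y} and \eqref{eq:feas} give $a\ge\sqrt T$, a contradiction.
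\end{proof}

Corollary~\ref{cor:linear} and Theorems~\ref{thm:mass}--\ref{thm:planar} together prove Table~\ref{tab:rates}. They solve Problem~\ref{prob} for the four global margins, for $\phi_3^l$, and for $\phi_1^l$ among $\cont^2$ barriers.

\section{Conclusions}

We measured sampled-data CBF conditions by the largest safe sets on which they are feasible, allowing any barrier. For stabilizable linear systems whose constraints are compact convex neighborhoods of the origin, the four global margins in \cite{BGP} lose order $\sqrt T$ in the worst case, and the local second-order margin loses order $T\log(1/T)$. Every valid condition of the form \eqref{eq:zoh} loses at least order $T$ on a system where sampling alone loses nothing. A worst-case loss below order $T$ therefore requires a different form of constraint on the input. Two gaps remain. We have not determined whether some other valid $\phi$ removes the logarithm, and the worst-case order for $\phi_2^l$ is only shown to lie between $T$ and $\sqrt T$.

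\end{document}
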